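# A Modified Barrier Method with Split Equalities Tunes Its Own Penalty When the Constraints Are Regular

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the modified barrier method applied to an equality constrained problem in which each equality is written as two inequalities. The barrier parameter $k$ is fixed, and no safeguard or penalty test is used. We assume that the region where all constraint violations are at most $1/k$ is compact, contains a feasible point, and has linearly independent constraint gradients. This assumption does not involve the objective, which may be nonconvex. The product of each pair of multipliers never decreases, and it acts as a self-adjusting penalty. We show that every limit point is a KKT point, for all positive initial multipliers. If the data are $C^4$ and the iterates tend to a nondegenerate KKT point, then the penalty has a finite limit and the convergence is R-linear. This is so for every run that uses a descent solver, provided that the KKT points are nondegenerate and have distinct objective values, which is a generic condition. With global subproblem minimization, the penalty is bounded if and only if the dual problem has a solution. Otherwise it grows at most like the square root of the iteration count, and this order is attained.

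## 1. Introduction

This paper examines an alternative that Goldfarb, Polyak, Scheinberg and Yuzefovich [8] set aside when they introduced the modified barrier–augmented Lagrangian (MBAL) method. Their method treats inequalities by Polyak's modified barrier function (MBF) [12] and equalities by a quadratic augmented Lagrangian. One could instead replace $g_j=0$ by $g_j\ge0$ and $-g_j\ge0$ and use the MBF method alone. They advise against this because of the ill-conditioning of the resulting barrier. The existing theory offers no reassurance, since the split constraints violate the Mangasarian–Fromovitz condition at every feasible point and their multiplier set is unbounded.

We ask what the split method actually does, and we find that it has an advantage over the MBAL method. The MBAL method needs $k$ to exceed a threshold that depends on the negative curvature of the objective. The split method has no such threshold. If $a_j$ and $b_j$ are the two multipliers of the $j$th equality, one iteration divides $a_jb_j$ by $1-k^2g_j(x)^2$. The difference $a_j-b_j$ estimates the Lagrange multiplier, while the product controls the curvature of the barrier. So the penalty rises exactly when the constraint is violated.

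Our main contribution is to show that this mechanism is sufficient, under a regularity assumption on $k$ and the constraints alone. Feasibility is always attained in the limit. Near a nondegenerate KKT point the penalty stays bounded. One might expect it to creep up to the stability threshold of the multiplier iteration and stop there, leaving sublinear convergence. We prove that for $C^4$ data the convergence is nevertheless always R-linear. We also show that any proximal term keeps the penalty bounded without second-order conditions, and we treat inequalities by squared slacks.

The nonconvex convergence theorems of [8, 12] require independent active gradients and a large $k$. For quadratic penalties, Fernández and Solodov [6] removed the constraint qualification, but their result is local and still needs a large penalty. The global fixed-parameter results of Xie and Wright [15] and of Liu, Deng, Wang and Wen [11] assume, as we do, independent constraint gradients on a region. Their parameters must exceed bounds that depend on the objective. Safeguarded methods [1, 3, 4] avoid such bounds, and need less regularity than we do, by testing progress and raising the penalty when the test fails. We know of no earlier global and linear convergence theorem for an unmodified fixed-parameter multiplier method in which the admissible parameters are independent of the nonconvex objective.

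Several ideas we use have precedents. Treating the penalty as a dual variable goes back to Rockafellar [13], and Gasimov [7] updates it together with the multiplier for the sharp Lagrangian. The recursion that we find for the penalty resembles AdaGrad, and Lemma 6.1 adapts the logarithmic summation used in its analysis [5, 14]. An instability that shuts itself off in a similar way is the catapult effect in gradient descent [10].

Section 2 contains the problem and the assumption. Sections 3 and 4 describe the split function and the method. The convergence results are stated and discussed in Section 5 and proved in Section 6. Section 7 treats duality, global minimization and inequality constraints.

## 2. Problem statement and basic assumptions

We consider the problem
$$\text{minimize } f_0(x)\quad\text{s.t.}\quad g_j(x)=0,\quad j=1,\dots,q, \tag{1}$$
where $f_0,g_1,\dots,g_q$ are $C^2$ functions on $\mathbf R^n$. Its optimal value is $f^*$, its Lagrangian is $L(x,v)=f_0(x)-v^Tg(x)$, and $\nabla g$ is the Jacobian of $g$. Norms are Euclidean. Products, quotients, squares and square roots of vectors are componentwise.

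A *KKT pair* $(x^*,v^*)$ is a zero of
$$\Phi(x,v)=(\nabla_xL(x,v),\,g(x)).$$
It is *nondegenerate* if the Jacobian of $\Phi$ is nonsingular there. Equivalently, $\nabla g(x^*)$ has rank $q$ and the quadratic form of $H^*=\nabla^2_{xx}L(x^*,v^*)$ is nondegenerate on the null space of $\nabla g(x^*)$. The standard second-order sufficient conditions imply nondegeneracy.

For $k>0$ let
$$T_k=\{x: k|g_j(x)|\le1\ \text{for all } j\},\qquad T_k^\circ=\{x:k|g_j(x)|<1\ \text{for all } j\}.$$
Throughout the paper $k$ is fixed and satisfies the following assumption.

**A.** *The set $T_k$ is compact and contains a feasible point, and $\nabla g(x)$ has rank $q$ at every $x\in T_k$.*

For the sphere $\|x\|^2-1=0$, Assumption A holds for every $k>1$. In general it holds for all large $k$ if some $T_k$ is compact, the feasible set is nonempty, and the gradients are independent at feasible points. In all cases the admissible values of $k$ do not depend on $f_0$.

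## 3. The split modified barrier function

For $a,b\in\mathbf R^q_{++}$ and $x\in T_k^\circ$, the MBF of the split problem is
$$B(x,a,b)=f_0(x)-k^{-1}\sum_{j=1}^q\big[a_j\ln(1+kg_j(x))+b_j\ln(1-kg_j(x))\big].$$
It tends to $+\infty$ at the boundary of $T_k^\circ$, so it has a global minimizer. We associate with $(a,b)$ the vectors
$$v=a-b,\qquad \rho=k(a+b),\qquad r=2k\sqrt{ab},\qquad\text{so that}\qquad \rho^2=r^2+k^2v^2. \tag{2}$$
The function $B$ has the following properties.

- **(P1)** $B(x,a,b)\ge L(x,v)$ on $T_k^\circ$, and $B(x,a,b)=f_0(x)$ if $x$ is feasible.
- **(P2)** $B(x,a,b)\le L(x,v)+2\sum_j\rho_jg_j(x)^2$ on $T_{2k}$.
- **(P3)** If $(x^*,v^*)$ is a KKT pair and $a-b=v^*$, then $\nabla_xB(x^*,a,b)=0$ and
$$\nabla^2_{xx}B(x^*,a,b)=H^*+\nabla g(x^*)^T\operatorname{diag}(\rho)\nabla g(x^*).$$

Here P1 follows from $-\ln(1+t)\ge-t$, P2 from $-\ln(1+t)\le-t+2t^2$ for $|t|\le1/2$, and P3 from differentiation. In view of P3 we call $\rho$ the *effective penalty*.

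## 4. The split modified barrier method

Fix $\gamma\ge0$, and take any $x^0\in T_k^\circ$ and $a^0,b^0\in\mathbf R^q_{++}$. Iteration $s$ finds $x^{s+1}\in T_k^\circ$ with
$$\|\nabla_xB(x^{s+1},a^s,b^s)\|\le\gamma\|g(x^{s+1})\|^3, \tag{3}$$
and sets
$$y^{s+1}=g(x^{s+1}),\qquad a^{s+1}=\frac{a^s}{1+ky^{s+1}},\qquad b^{s+1}=\frac{b^s}{1-ky^{s+1}}. \tag{4}$$
When $x^{s+1}$ is an exact minimizer, this is the MBF method of [12] with no change. Condition (3) also admits other stationary points, as well as relative errors in the manner of [8, (16)].

Since $k$ is fixed, $x^s$ is always in the domain of the next subproblem. A descent solver started there gives
$$B(x^{s+1},a^s,b^s)\le B(x^s,a^s,b^s). \tag{5}$$
We assume (5) only where we say so.

Define $v^s,\rho^s,r^s$ by (2). Differentiating $B$ gives
$$\nabla_xB(x^{s+1},a^s,b^s)=\nabla_xL(x^{s+1},v^{s+1}). \tag{6}$$
Now subtract and multiply the relations $a^s=a^{s+1}(1+ky^{s+1})$ and $b^s=b^{s+1}(1-ky^{s+1})$. This gives
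$$v^{s+1}=v^s-\rho^{s+1}y^{s+1}, \tag{7}$$
$$(r^{s+1})^2-(r^s)^2=k^2(r^{s+1})^2(y^{s+1})^2\le k^2(v^{s+1}-v^s)^2, \tag{8}$$
where the inequality uses $r\le\rho$. By (8) and $t\le-\ln(1-t)$,
$$k^2\sum_{s=1}^S(y_j^s)^2\le\ln\frac{(r^S_j)^2}{(r^0_j)^2},\qquad j=1,\dots,q. \tag{9}$$

Thus $v^s$ follows the classical multiplier update, with a penalty that accumulates the squared multiplier steps. The choice of the logarithm matters here. The exponential updates $ae^{-ky}$ and $be^{ky}$, familiar from [9], leave $ab$ constant.

## 5. Convergence results

The first result places no restriction on which approximate stationary points are selected.

**Theorem 5.1.** *Under Assumption A, every sequence generated by (3)–(4) has bounded $v^s$, satisfies $y^s\to0$, and has only KKT pairs as limit points of $(x^s,v^s)$. Moreover,*
$$\|\rho^s\|=O(\sqrt s),\qquad \sum_{t=1}^s\|y^t\|^2=O(\ln s).$$

**Theorem 5.2.** *Suppose that Assumption A holds, that $f_0,g\in C^4$, and that a sequence generated by (3)–(4) satisfies $x^s\to x^*$, where $x^*$ is a nondegenerate KKT point with multiplier $v^*$. Then there are $a^*,b^*\in\mathbf R^q_{++}$ with $a^*-b^*=v^*$, and constants $C>0$ and $\theta\in(0,1)$, such that*
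$$\|x^s-x^*\|+\|a^s-a^*\|+\|b^s-b^*\|\le C\theta^s\qquad\text{for all } s.$$
*With $\rho^*=k(a^*+b^*)$ we have $\rho^*\ge r^0$ and*
$$\nabla_{xx}^2B(x^{s+1},a^s,b^s)\to H^*+\nabla g(x^*)^T\operatorname{diag}(\rho^*)\nabla g(x^*). \tag{10}$$

**Theorem 5.3.** *Suppose that Assumption A holds and that $f_0,g\in C^4$.*

(i) *If all KKT points of (1) are nondegenerate and have distinct objective values, then every sequence satisfying (3)–(5) converges to one of them, and Theorem 5.2 applies. If each $x^{s+1}$ is a local minimizer of $B(\cdot,a^s,b^s)$, the limit is a strict local minimizer of (1).*

(ii) *The hypothesis of (i) holds for the objective $f_0(x)-c^Tx$ for almost every $c\in\mathbf R^n$.*

With a proximal term of any size, the penalty is bounded without any nondegeneracy of the objective.

**Theorem 5.4.** *Suppose that Assumption A holds, and let $\lambda>0$. Replace (3) by the requirement that $x^{s+1}$ be a stationary point of*
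$$B(\cdot,a^s,b^s)+\tfrac\lambda2\|\cdot-x^s\|^2$$
*at which this function is no larger than at $x^s$. Then $\rho^s$ is bounded and $\sum_s\|\Phi(x^s,v^s)\|^2<\infty$. In particular, $\min_{t\le s}\|\Phi(x^t,v^t)\|=O(s^{-1/2})$.*

Before giving the proofs we discuss these results.

Formula (10) addresses the concern about conditioning. The Hessians at the computed points converge to an augmented Lagrangian Hessian with finite penalties. If all components of $a^0$ and $b^0$ equal $1/2$, then $r_j^0=k$, and the limit dominates the MBAL Hessian $H^*+k\nabla g(x^*)^T\nabla g(x^*)$. So whenever the latter is positive definite, the condition numbers of the split method stay bounded as $s\to\infty$. We do not claim that the limit in (10) is nonsingular in every case, or that $\theta$ is small.

The rank condition in Assumption A cannot simply be dropped. Let $f_0=0$ and $q=1$, and suppose that $\bar x\in T_k^\circ$ has $\nabla g(\bar x)=0$ and $g(\bar x)\neq0$. Then the constant sequence $\bar x$ satisfies (3) and (5) and is infeasible.

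The following example shows how closely the penalty tracks what is needed.

**Example 5.5.** Let $n=q=1$, $g(x)=x$ and $f_0(x)=-\kappa x^2/2$ with $\kappa>0$. Assumption A holds for every $k>0$.

Take $v^0\ne0$. The MBAL subproblem has no minimizer if $k\le\kappa$. If $k>\kappa$, the MBAL method gives $v^{s+1}=-\kappa v^s/(k-\kappa)$. So it converges exactly when $k>2\kappa$, the classical threshold (see [2, Chapter 2]).

The split method converges R-linearly for every $k>0$, by Theorems 5.1 and 5.2. Suppose that $\gamma=0$, $r^0<3\kappa$ and $0<k|v^0|\le\kappa$. We claim that
$$2\kappa<\rho^*\le4\kappa.$$

By (6), $v^s=-\kappa y^s$ for $s\ge1$. Then (7) gives $(\rho^1-\kappa)y^1=v^0$ and, for $s\ge1$,
$$(\rho^{s+1}-\kappa)y^{s+1}=-\kappa y^s.$$
Thus no $y^s$ vanishes, and R-linear convergence forces $|\rho^*-\kappa|>\kappa$. This is the lower bound.

For the upper bound, note that $\rho^*=\lim r^s$ because $v^*=0$. We may assume that $r^s\ge3\kappa$ for some $s$, and we let $s_1$ be the first such index. Since $k|v^s|\le\kappa$ for all $s$, (8) gives $(r^{s_1})^2\le13\kappa^2$. For $s\ge s_1$ we have $|y^{s+1}|\le|y^s|/2$. So the remaining increments in (8) sum to at most $\frac94\cdot\frac43\kappa^2=3\kappa^2$, which proves the claim.

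## 6. Proofs of Theorems 5.1–5.4

**Proof of Theorem 5.1.** By (3) and (6),
$$\|\nabla_xL(x^s,v^s)\|\le\gamma\|y^s\|^3,\qquad s\ge1. \tag{11}$$
The smallest singular value of $\nabla g$ is bounded away from zero on the compact set $T_k$. Hence $\|v^s\|\le M$ for $s\ge1$, where $M$ does not depend on the starting point. Summing (8) gives $\|r^s\|^2=O(s)$. The two estimates now follow from (2) and (9).

Fix $j$. The sequence $r^s_j$ is nondecreasing. If it is bounded, then $y_j^s\to0$ by (9). If it is unbounded, then (7) gives
$$|y_j^{s+1}|\le|v_j^{s+1}-v_j^s|/r_j^{s+1}\to0.$$
Thus $y^s\to0$, and (11) shows that every limit point is a KKT pair. □

The next lemma bounds the penalty. We write $\ln_+=\max\{\ln,0\}$.

**Lemma 6.1.** *Suppose that $\|v^s-v^*\|\le\kappa\|y^s\|$ for all $s\ge s_0$, where $s_0\ge1$ and $\kappa>0$. Then $\sum_s\|y^s\|^2<\infty$, and for all $S$,*
$$\|r^S\|^2\le2\|r^{s_0}\|^2+8\kappa^2\sum_{j=1}^q\ln_+\frac{8\kappa^2}{(r^0_j)^2}. \tag{12}$$

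**Proof.** By monotonicity we may take $S\ge s_0$. By (8), the hypothesis and (9),
$$\|r^S\|^2-\|r^{s_0}\|^2\le4\kappa^2k^2\sum_{s=s_0}^S\|y^s\|^2\le4\kappa^2\sum_j\ln\frac{(r_j^S)^2}{(r_j^0)^2}.$$
Apply the inequality $\ln X\le X/(8\kappa^2)+\ln(8\kappa^2)$ with $X=(r^S_j)^2$. The right side is then at most
$$\tfrac12\|r^S\|^2+4\kappa^2\sum_j\ln\big(8\kappa^2/(r^0_j)^2\big),$$
which proves (12). Summability follows from (9). □

We now outline the proof of Theorem 5.2. To first order, the residuals obey
$$(P+\operatorname{diag}\rho^{s+1})\,y^{s+1}=Py^s,$$
where $P$ is symmetric. The only obstacle to a linear rate is a neutral mode with $y^{s+1}\approx-y^s$, which exists when $P+\frac12\operatorname{diag}\rho^*$ is singular. But the penalty approaches its limit from below, so such a mode is not damped at any finite stage. The quadratic terms cannot damp it either, because they cancel over two steps. We make this precise with two summation inequalities.

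**Proof of Theorem 5.2.** All estimates below hold for large $s$. The letters $C$ and $c$ denote positive constants independent of $s$.

*Step 1: the local recursion.* By Theorem 5.1, $v^s\to v^*$. The map $\Phi$ has a $C^3$ inverse near $(x^*,v^*)$, and $\Phi(x^s,v^s)=(O(\|y^s\|^3),y^s)$ by (11). Therefore
$$\|x^s-x^*\|=O(\|y^s\|),\qquad v^s=v^*+Py^s+h(y^s)+O(\|y^s\|^3), \tag{13}$$
where $h$ is a homogeneous quadratic map.

The matrix $P$ is symmetric. Indeed, differentiating $\Phi(x(y),v(y))=(0,y)$ at $y=0$, with $X=x'(0)$, gives $H^*X=\nabla g(x^*)^TP$ and $\nabla g(x^*)X=I$. Hence $P=X^TH^*X$.

By (13) and Lemma 6.1, $r^s$ increases to a finite limit $r^*$ and $\sum\|y^s\|^2<\infty$. Put
$$\sigma^s=\sqrt{(r^s)^2+k^2(v^*)^2},\qquad\Sigma_s=\operatorname{diag}(\sigma^s),\qquad Q_s=P+\tfrac12\Sigma_s,$$
$$d^s=y^{s+1}-y^s,\qquad z^s=y^{s+1}+y^s,$$
$$\eta_s=\|y^s\|+\|y^{s+1}\|,\qquad\omega_s=\|z^s\|^2+\eta_s^4.$$
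The matrices $\Sigma_s$ are nondecreasing, bounded and uniformly positive definite. By (8), both $r^{s+1}-r^s$ and $\Sigma_{s+1}-\Sigma_s$ are $O(\eta_s^2)$. Expanding $\rho^{s+1}$ by means of (2) and (13) gives
$$\rho^{s+1}y^{s+1}=\Sigma_sy^{s+1}+m_s(y^{s+1})+O(\eta_s^3),\qquad m_s(y)=k^2\,v^*\,(Py)\,y/\sigma^s,$$
where the products in $m_s$ are componentwise.

Quadratic maps are even, so $h(y^{s+1})-h(y^s)$ and $m_s(y^{s+1})-m_s(y^s)$ are $O(\eta_s\|z^s\|)$. Substituting (13) in (7), and using $y^{s+1}=(d^s+z^s)/2$, we obtain
$$Q_sd^s+\tfrac12\Sigma_sz^s=-m_s(y^s)+O(\eta_s\|z^s\|+\eta_s^3). \tag{14}$$

*Step 2: the use of monotonicity.* Each ordered eigenvalue of $Q_s$ is nondecreasing in $s$ and converges. If its limit is nonpositive, the eigenvalue is always nonpositive. Otherwise it is eventually bounded below by a positive constant. Hence
$$\xi^TQ_s\xi\le C\|Q_s\xi\|^2\qquad\text{for all }\xi\in\mathbf R^q.$$
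By (14), $\|Q_sd^s\|^2=O(\omega_s)$. Since $2y^s=z^s-d^s$, we also have $\|Q_sy^s\|^2=O(\omega_s)$. With $E_s=(y^s)^TQ_sy^s$, this gives the one-sided bounds
$$(d^s)^TQ_sd^s\le C\omega_s,\qquad E_s\le C\omega_s. \tag{15}$$
Define the finite tails
$$Z_s=\sum_{t\ge s}\|z^t\|^2,\qquad G_s=\sum_{t\ge s}\eta_t^4.$$

*Step 3: multiplying (14) by $z^s$.* We have $(z^s)^TQ_sd^s=E_{s+1}-E_s+O(\eta_s^4)$, so
$$E_{s+1}-E_s+\tfrac12(z^s)^T\Sigma_sz^s=O(\eta_s^2\|z^s\|+\eta_s\|z^s\|^2+\eta_s^4).$$
By Young's inequality and $\eta_s\to0$, it follows that
$$c\|z^s\|^2\le E_s-E_{s+1}+C\eta_s^4.$$
Summing this, and using $E_s\to0$ and (15), we find
$$Z_s\le C(\|z^s\|^2+G_s). \tag{16}$$

*Step 4: multiplying (14) by $d^s$.* Put $N_s=(y^s)^T\Sigma_sy^s$ and $\chi_s=(y^s)^Tm_s(y^s)$. Then
$$(d^s)^T\Sigma_sz^s=N_{s+1}-N_s+O(\eta_s^4).$$
The cubic form $y^Tm_s(y)$ is odd, and its coefficients change by $O(\eta_s^2)$ from $s$ to $s+1$. Hence $\chi_{s+1}=-\chi_s+O(\omega_s)$. Since $d^s=z^s-2y^s$,
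$$-(d^s)^Tm_s(y^s)=2\chi_s+O(\omega_s)=\chi_s-\chi_{s+1}+O(\omega_s).$$
The remainder in (14), multiplied by $d^s$, is also $O(\omega_s)$. So $W_s=\frac12N_s+\chi_s$ satisfies
$$W_s-W_{s+1}=(d^s)^TQ_sd^s+O(\omega_s)\le C\omega_s,$$
by (15). Now $W_s\to0$ and $W_s\ge c\|y^s\|^2$, so summation gives
$$\|y^s\|^2\le C(Z_s+G_s). \tag{17}$$

*Step 5: conclusion.* The right side of (17) is nonincreasing in $s$. Therefore $\eta_t^2\le C(Z_s+G_s)$ for all $t\ge s$, and
$$G_s\le C(Z_s+G_s)\sum_{t\ge s}\eta_t^2.$$
The last sum tends to zero, so $G_s\le\varepsilon_sZ_s$ with $\varepsilon_s\to0$. Then (16) becomes
$$Z_s\le C\|z^s\|^2=C(Z_s-Z_{s+1}).$$
Thus $Z_s$ decays geometrically, and by (17) so does $y^s$.

By (13), $x^s$ and $v^s$ converge R-linearly. By (8) the same is true of $r^s$, and by (2) it is true of $\rho^s$, $a^s$ and $b^s$. The limits $a^*$ and $b^*$ are positive because $a^*b^*\ge a^0b^0$, and $\rho^*\ge r^*\ge r^0$. Finally, (10) follows from P3 and continuity. □

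**Proof of Theorem 5.3.** (i) The KKT pairs form a compact set of isolated points, so there are finitely many of them. Let $\bar x^s$ be a KKT point nearest to $x^s$. By Theorem 5.1, $x^s-\bar x^s\to0$.

By (7), $\rho^sy^s$ is bounded, so $\sum_j\rho_j^s(y_j^s)^2\to0$. For large $s$, P1, (5) and P2 give
$$L(x^{s+1},v^s)\le L(x^s,v^s)+o(1).$$
Hence $f_0(\bar x^{s+1})\le f_0(\bar x^s)+o(1)$. There are only finitely many values, so $f_0(\bar x^s)$ is eventually nonincreasing, and therefore eventually constant. The values are distinct, so $\bar x^s$ is eventually constant and $x^s$ converges.

If the iterates are local minimizers, the limit in (10) is positive semidefinite. Then $H^*$ is positive semidefinite on the null space of $\nabla g(x^*)$, and by nondegeneracy it is positive definite there.

(ii) The feasible set $\mathcal X$ is a compact manifold of dimension $n-q$. The map $\nabla_xL:\mathcal X\times\mathbf R^q\to\mathbf R^n$ is proper and continuously differentiable. The preimage of $c$ consists of the KKT pairs of the perturbed problem. These are all nondegenerate exactly when $c$ is a regular value. By Sard's theorem and properness, the regular values form an open set of full measure.

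Near a regular value, the KKT points are finitely many pairwise distinct $C^1$ functions $x_i(c)$. Their values $f_0(x_i(c))-c^Tx_i(c)$ have the distinct gradients $-x_i(c)$. So two of these values can agree only on a null set. □

**Proof of Theorem 5.4.** Relations (6)–(9) remain valid. Put $\Delta_s=\|x^{s+1}-x^s\|$. Stationarity now reads
$$\nabla_xL(x^{s+1},v^{s+1})=-\lambda(x^{s+1}-x^s). \tag{18}$$
As in the proof of Theorem 5.1, $v^s$ is bounded and $y^s\to0$. Subtracting two consecutive instances of (18) and using Assumption A gives
$$\|v^{s+1}-v^s\|\le C(\Delta_s+\Delta_{s-1}),\qquad s\ge1.$$
With $D_S=\sum_{s<S}\Delta_s^2$, it follows from (8) that
$$\|r^S\|^2\le C(1+D_S). \tag{19}$$

Write $y=y^{s+1}$. The multiplier update changes $B(x^{s+1},\cdot,\cdot)$ by
$$\sum_jy_j\big[a_j^{s+1}\ln(1+ky_j)-b_j^{s+1}\ln(1-ky_j)\big]\le C\sum_j\rho_j^{s+1}y_j^2,$$
because $\sup_{s,j}k|y^s_j|<1$. By (2), $\rho_j^{s+1}\le Cr_j^{s+1}$. By (8), $k^2r_j^{s+1}y_j^2\le2(r_j^{s+1}-r_j^s)$. Hence $B_s=B(x^s,a^s,b^s)$ satisfies
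$$B_{s+1}\le B_s-\tfrac\lambda2\Delta_s^2+C\sum_j(r_j^{s+1}-r_j^s).$$
By P1, $B_s$ is bounded below, so $D_S\le C(1+\|r^S\|)$. Together with (19), this bounds both $D_S$ and $r^S$. The assertions follow from (2), (9) and (18). □

## 7. Dual problems

The dual function and the dual problem associated with $B$ are
$$\phi(a,b)=\min_{x\in T_k^\circ}B(x,a,b),\qquad \text{maximize } \phi(a,b)\ \text{ over } a,b\in\mathbf R^q_{++}. \tag{20}$$
The function $\phi$ is concave, and $\phi\le f^*$ by P1. Problem (20) plays the role of Rockafellar's dual in the multiplier and the penalty jointly [13]. Condition (c) below says that an augmented Lagrange multiplier in his sense exists, relative to $T_k$.

**Theorem 7.1.** *Suppose that Assumption A holds and that each $x^{s+1}$ is a global minimizer of $B(\cdot,a^s,b^s)$.*

(i) *Every limit point of $x^s$ is a global solution of (1), and $\phi(a^s,b^s)\to f^*$. In particular, there is no duality gap.*

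(ii) *The following are equivalent:*

- (a) *$\rho^s$ is bounded;*
- (b) *problem (20) has a solution;*
- (c) *there are $v^*$ and $\mu\ge0$ such that $L(x,v^*)+\frac\mu2\|g(x)\|^2\ge f^*$ on $T_k$.*

*In this case $(a^s,b^s)$ converges to a solution of (20), and (12) holds with $s_0=1$ and with $\kappa$ independent of the starting point.*

(iii) *If $f_0,g\in C^4$ and the global solution is unique and nondegenerate, then the conclusions of Theorem 5.2 hold.*

**Proof.** (i) By P1 and Theorem 5.1,
$$f^*\ge\phi(a^s,b^s)\ge L(x^{s+1},v^s)=f_0(x^{s+1})+o(1).$$
All limit points are feasible, so $\liminf f_0(x^s)\ge f^*$. This proves (i). Part (iii) follows from (i) and Theorem 5.2.

(ii) Assume (a). Since $a^sb^s\ge a^0b^0$, the sequence $(a^s,b^s)$ has a limit point $(a,b)$ with positive components. Passing to the limit in $B(x,a^s,b^s)\ge\phi(a^s,b^s)$ gives $\phi(a,b)\ge f^*$. This proves (b), and shows that every limit point solves (20).

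Assume (b), and let $(a,b)$ be a solution. By (i) and P2, the inequality in (c) holds on $T_{2k}$ with $v^*=a-b$ and $\mu$ large. On the rest of $T_k$ we have $\|g\|\ge1/(2k)$, so it holds there after increasing $\mu$.

Assume (c), and put
$$\Lambda(x)=L(x,v^*)+\tfrac\mu2\|g(x)\|^2-f^*.$$
This function is nonnegative on $T_k$ and vanishes at a global solution $x^*$, so $\nabla\Lambda(x^*)=0$. Since $\nabla g(x^*)$ has rank $q$, there is an $\varepsilon\in(0,1/(2k)]$ with the following property. Every $y$ with $\|y\|\le\varepsilon$ equals $g(x')$ for some $x'$ with $\|x'-x^*\|\le C\|y\|$. For this point, $\Lambda(x')\le C\|y\|^2$.

Let $s\ge1$ and suppose that $\|y^s\|\le\varepsilon$. The point $x^s$ minimizes $f_0$ on the set $\{g=y^s\}$, so $\Lambda(x^s)\le C\|y^s\|^2$. It also lies in the compact subset $T_{2k}$ of the open set $T_k^\circ$. Hence, for a small fixed $\alpha>0$,
$$0\le\Lambda(x^s-\alpha\nabla\Lambda(x^s))\le\Lambda(x^s)-\tfrac\alpha2\|\nabla\Lambda(x^s)\|^2.$$
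Thus $\|\nabla\Lambda(x^s)\|\le C\|y^s\|$. By (6),
$$\nabla\Lambda(x^s)=\nabla g(x^s)^T(v^s-v^*+\mu y^s),$$
and so $\|v^s-v^*\|\le\kappa\|y^s\|$ for some $\kappa$. When $\|y^s\|>\varepsilon$, the same bound holds with a larger $\kappa$, because $\|v^s\|\le M$. None of these constants depends on the starting point.

Lemma 6.1 now gives (a). Moreover $v^s\to v^*$ and $r^s$ converges, so $(a^s,b^s)$ converges by (2). □

The next example shows that both estimates in Theorem 5.1 are sharp in order. It also shows that Theorem 5.3(i) fails without distinct objective values.

**Example 7.2.** Let $g(x)=x^2-1$ and $f_0(x)=xg(x)$ on $\mathbf R$, take $k>1$, and use global minimizers. The solutions $x=\pm1$ are nondegenerate and have multipliers $\pm1$.

In (c), $v^*$ would have to be the multiplier at both solutions, so (c) fails. Hence $r^s\to\infty$. By (2) and (8), $\rho^s/r^s\to1$ and $\rho^{s+1}/\rho^s\to1$. With $e_s=\operatorname{sign}x^s$, Theorem 5.1 gives $x^s-e_s\to0$ and $v^s-e_s\to0$.

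Suppose that $e_{s+1}=e_s$ along a subsequence. There $\rho^{s+1}y^{s+1}\to0$ by (7), and P1 gives
$$\phi(a^s,b^s)\ge(x^{s+1}-v^s)y^{s+1}=o(1/\rho^s).$$
On the other hand, apply P2 at the point $x'$ that has sign $-e_s$ and satisfies $g(x')=e_s/(2\rho^s)$. This gives
$$\phi(a^s,b^s)\le\big(-\tfrac12+o(1)\big)/\rho^s,$$
a contradiction.

So the signs eventually alternate, and $|v^{s+1}-v^s|\to2$. By (7) and (8), $(r^{s+1})^2-(r^s)^2\to4k^2$. Therefore
$$\rho^s\sim2k\sqrt s,\qquad|y^s|\sim\frac1{k\sqrt s}.$$

Finally, we return to the general problem of [8], in which (1) is supplemented by inequalities $f_i(x)\ge0$, $i=1,\dots,p$. A single modified barrier term has no paired multiplier, so our argument does not apply to it. We therefore use squared slacks, as in [2], and split the equalities $f_i(x)-\xi_i^2=0$.

**Corollary 7.3.** *Let all data be $C^4$. Suppose that the set*
$$\{x:f_i(x)\ge-1/k,\ |g_j(x)|\le1/k\ \text{for all } i,j\}$$
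*is compact. Suppose that at each of its points the gradients of all the $g_j$, together with those of the $f_i$ with $f_i(x)\le1/k$, are linearly independent. Assume that the global solution $x^*$ is unique, and that it satisfies strict complementarity and the second-order sufficient condition with multipliers $(u^*,v^*)$.*

*Apply the split method to the slack formulation, with global minimization and any positive initial multipliers. Then the effective penalties are bounded, and $x^s$ and the multiplier differences converge R-linearly to $x^*$ and $(u^*,v^*)$.*

**Proof.** The slack formulation has a compact set $T_k$. In a linear dependence among its constraint gradients, the coefficient of the $i$th slack constraint vanishes unless $\xi_i=0$. In that case $|f_i(x)|\le1/k$. So Assumption A holds.

The function $B$ is even in each $\xi_i$. We may therefore take $\xi^s\ge0$ without changing the other iterates. By Theorem 7.1(i), $(x^s,\xi^s)$ converges to $(x^*,\xi^*)$, where $\xi^*=\sqrt{f(x^*)}$. The multiplier at this point is $(u^*,v^*)$.

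A tangent vector $(d,\delta)$ satisfies $\nabla g(x^*)d=0$ and $\nabla f_i(x^*)^Td=2\xi_i^*\delta_i$. On such a vector the Hessian of the Lagrangian takes the value
$$d^TH^*d+2\sum_iu_i^*\delta_i^2,$$
where $H^*$ now includes the inequality terms. The vector $d$ is tangent to all active constraints, so this value is positive if $d\ne0$. If $d=0$, then $\delta_i=0$ for every inactive $i$, and strict complementarity makes the value positive unless $\delta=0$. The limit is thus nondegenerate, and Theorem 5.2 applies. □

The global theorem in [8] requires $k$ to be large relative to both the objective and the initial multiplier error. Corollary 7.3 removes both requirements. In exchange it assumes compactness and two more derivatives, and it gives an R-linear rate in place of a Q-linear rate with a prescribed ratio.
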